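# A Short Convergence Proof for Distributed Stochastic Gradient Descent Over-the-Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Mohammadi Amiri and Gündüz for analog distributed stochastic gradient descent (A-DSGD). For a strongly convex loss, the theorem bounds the probability that the first $T$ iterates all miss a given ball around the minimizer. Its proof imports a logarithmic rate supermartingale and builds a second, stopped process on top of it. We give a direct proof that needs neither. The distance to the minimizer and the accumulated error satisfy two linear inequalities in expectation, and one induction, closed by completing a square, solves them. The argument covers the whole original range of learning rates and every power allocation, with the same constants. It also gives more: with $\Lambda$ the total drift over the $T$ iterations, the original bound decays as $1/\Lambda$, whereas the new one decays as $e^{-\Lambda}$.

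## I. Introduction

In federated learning over a wireless network, $M$ devices minimize a loss function $F$ by repeatedly reporting local gradients to a parameter server (PS). The PS needs only the average of these gradients, and a multiple access channel adds the transmitted signals by itself. The A-DSGD algorithm of Mohammadi Amiri and Gündüz [1] is built on this observation. Each device keeps the largest entries of its gradient, stores the rest for later, and transmits an uncoded random projection of what it kept.

The resulting update differs from stochastic gradient descent (SGD) by a sparsification error and by channel noise, both of which depend on all earlier gradients. The main theorem of [1] bounds the probability that these errors keep the iterates away from the minimizer. In this paper we prove that theorem by elementary means.

### A. Prior Works

De Sa et al. [2] introduced rate supermartingales, and constructed one for SGD from the logarithm of the distance to the minimizer. Alistarh et al. [3] adapted this method to sparsification with error accumulation. The proof of [1, Theorem 1], which is the only proof of that theorem known to us, follows the same route. It takes the supermartingale and its Lipschitz constant from [2], bounds the two errors by unrolling the gradient history, and then analyzes a compensated stopped process. Error accumulation has also been studied through virtual iterates [4], [5]. Those works bound the expected loss of an averaged or randomly selected iterate, and do not model the channel.

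Several ingredients of our proof are known. Bounding a hitting time by the geometric decay of an expected distance is the method of drift analysis [6], and we follow the short proof of the multiplicative drift theorem by Doerr and Goldberg [7]. The contraction of the accumulated error is used in [1], [3], [4]. Bounding the noise level by the harmonic–arithmetic mean inequality is an idea from [1]. Induction against a majorizing sequence is standard for recursions with delay [8], although the delay usually worsens the rate.

### B. Our Contributions

We work with the distance itself instead of its logarithm, so that the triangle inequality accounts for both errors. This yields two scalar inequalities (Lemma 1). The new step is a majorant for these inequalities that loses nothing in the rate, despite the memory of the algorithm. It gives an exponential bound, from which the bound of [1] follows in one line (Theorem 1). Beyond the model and its assumptions, the proof uses only textbook inequalities.

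### C. Notations

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\mathbb 1_E$ for the indicator of an event $E$, and $\log$ for the natural logarithm. Sums over $m$ run from $1$ to $M$.

## II. System Model

Let $F:\mathbb R^d\to\mathbb R$ be differentiable and $c$-strongly convex, with minimizer $\boldsymbol\theta^*$. We use only the standard consequence

$$\nabla F(\boldsymbol\theta)^T(\boldsymbol\theta-\boldsymbol\theta^*)\ge c\|\boldsymbol\theta-\boldsymbol\theta^*\|^2. \tag{1}$$

For $1\le k\le d$, the map $\mathrm{sp}_k$ retains $k$ entries of largest magnitude and zeroes the others. The discarded entries are the $d-k$ smallest, so

$$\|\boldsymbol x-\mathrm{sp}_k(\boldsymbol x)\|\le\lambda\|\boldsymbol x\|,\qquad \lambda\triangleq\sqrt{(d-k)/d}. \tag{2}$$

The algorithm starts from $\boldsymbol\theta_0=\boldsymbol 0$ with accumulated errors $\boldsymbol\Delta_m(0)=\boldsymbol 0$. At iteration $t$, device $m$ draws a stochastic gradient $\boldsymbol g_m(t)$ at $\boldsymbol\theta_t$ and forms

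$$\begin{aligned}\boldsymbol g_m^{sp}(t)&=\mathrm{sp}_k\big(\boldsymbol g_m(t)+\boldsymbol\Delta_m(t)\big),\\ \boldsymbol\Delta_m(t+1)&=\boldsymbol g_m(t)+\boldsymbol\Delta_m(t)-\boldsymbol g_m^{sp}(t).\end{aligned} \tag{3}$$

Given a projection matrix $\boldsymbol A\in\mathbb R^{(s-1)\times d}$ and prescribed powers $P_t>0$, it scales its signal by $\sqrt{\alpha_m(t)}$, where

$$\alpha_m(t)=\frac{P_t}{\|\boldsymbol A\boldsymbol g_m^{sp}(t)\|^2+1}.$$

With learning rate $\eta>0$, channel noise variance $\sigma^2$, and normalized noise vector $\boldsymbol w(t)$, the update is

$$\begin{aligned}\boldsymbol\theta_{t+1}&=\boldsymbol\theta_t-\eta\Big(\frac1M\sum_m\boldsymbol g_m^{sp}(t)+\sigma_\omega(t)\boldsymbol w(t)\Big),\\ \sigma_\omega(t)&\triangleq\frac{\sigma}{\sum_m\sqrt{\alpha_m(t)}}.\end{aligned} \tag{4}$$

This is the process to which [1, Theorem 1] refers. It incorporates the idealized receiver of [1, Section V-A], which weights the devices equally and recovers the sparse sum up to additive noise. We adopt that model unchanged.

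For $\varepsilon>0$, the success region is $\mathcal S\triangleq\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta^*\|^2\le\varepsilon\}$. Define

$$r_t\triangleq\|\boldsymbol\theta_t-\boldsymbol\theta^*\|/\sqrt\varepsilon,\qquad E_t\triangleq\{r_0>1,\dots,r_t>1\}.$$

Thus $E_t$ is the event that $\mathcal S$ has not been reached by time $t$. We take $r_0>1$, since otherwise every $E_t$ is empty.

## III. Convergence Analysis of A-DSGD

### A. Preliminaries

Let $\mathbb E_t$ denote expectation given the history before the gradients of iteration $t$ are drawn, and let $\bar{\boldsymbol g}(t)\triangleq\frac1M\sum_m\boldsymbol g_m(t)$.

**Assumption 1.** On $E_t$, we have $\mathbb E_t[\bar{\boldsymbol g}(t)]=\nabla F(\boldsymbol\theta_t)$ and

$$\frac1M\sum_m\mathbb E_t\|\boldsymbol g_m(t)\|\le Gr_t,\qquad \mathbb E_t\|\bar{\boldsymbol g}(t)\|^2\le G^2r_t^2. \tag{5}$$

Since $r_t>1$ on $E_t$, these conditions are weaker than the uniform bounds $G$ and $G^2$ on which [1] relies. The first uniform bound is [1, Assumption 1]. The second is a hypothesis of [2, Lemma 1], which is invoked as [1, Statement 1]. It is not restated in [1], but the theorem is false without a second moment condition (Remark 2). Allowing the factor $r_t$ also removes the known conflict between strong convexity and uniformly bounded gradients [9].

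**Assumption 2.** We have $\|\boldsymbol A\|\le\sigma_{\max}$. Given the history and the gradients of iteration $t$, the mean of $\|\boldsymbol w(t)\|$ is at most $\rho$.

In [1], $\|\boldsymbol A\|$ is replaced by $\sigma_{\max}=\sqrt{d/(s-1)}+1$, and the noise is treated as satisfying $\|\boldsymbol w(t)\|\le\rho(\delta)$, the upper $\delta$-quantile of the norm of a standard Gaussian vector. This is the case $\rho=\rho(\delta)$, for any $\delta$. Untruncated, independent standard Gaussian noise is also covered, with any $\rho\ge\sqrt d$.

Writing $\beta_t\triangleq\rho\sigma/(M\sqrt{P_t})$, the error term of [1] is

$$v(t)\triangleq\lambda\Big(\frac{(1+\lambda)(1-\lambda^t)}{1-\lambda}+1\Big)G+\beta_t\Big(\sigma_{\max}\frac{1-\lambda^{t+1}}{1-\lambda}G+1\Big). \tag{6}$$

We consider $\eta<2c\varepsilon/G^2$, which the hypothesis of Theorem 1 will imply, and set

$$\tau\triangleq\eta/\sqrt\varepsilon,\qquad\gamma\triangleq\tau G,\qquad a\triangleq\eta c-\gamma^2/2>0.$$

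By (1) and Assumption 1, $c\sqrt\varepsilon\,r_0\le\|\nabla F(\boldsymbol\theta_0)\|\le Gr_0$. Hence $\eta c\le\gamma$, and so $1-2a\ge(1-\gamma)^2$. The number $h\triangleq1-\sqrt{1-2a}$ therefore satisfies

$$0<h\le\min\{1,\gamma\},\qquad a=h-h^2/2. \tag{7}$$

We track the distance and the accumulated error on the runs that have not yet succeeded:

$$u_t\triangleq\mathbb E[r_t\mathbb 1_{E_t}],\qquad n_t\triangleq\mathbb E[D_t\mathbb 1_{E_t}],\qquad D_t\triangleq\frac\tau M\sum_m\|\boldsymbol\Delta_m(t)\|.$$

**Lemma 1.** *For every $t\ge0$,*

$$u_{t+1}\le(1-h)u_t+\Phi_t(u_t,n_t),\qquad n_{t+1}\le\lambda(\gamma u_t+n_t), \tag{8}$$

*where $\Phi_t(u,n)\triangleq n+(\lambda+\beta_t\sigma_{\max})(\gamma u+n)+\tau\beta_tu$.*

*Proof.* See Appendix A. ∎

The linear form $\Phi_t$ explains the expression (6). Let $\nu_0=0$ and $\nu_{t+1}=\lambda(\gamma+\nu_t)$, so that $\nu_t=\gamma\lambda(1-\lambda^t)/(1-\lambda)$. Substitution gives

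$$\tau v(t)=\Phi_t(1,\nu_t)\ge\nu_{t+1}. \tag{9}$$

### B. Convergence Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T\ge1$, and suppose that*

$$0<\eta<\frac{2\big(c\varepsilon T-\sqrt\varepsilon\sum_{t=0}^{T-1}v(t)\big)}{TG^2}. \tag{10}$$

*Then $\Lambda\triangleq\sum_{t=0}^{T-1}\big(a-\tau v(t)\big)$ is positive, and*

$$\Pr\{E_T\}\le\frac{\|\boldsymbol\theta^*\|}{\sqrt\varepsilon}\,e^{-\Lambda}. \tag{11}$$

*Consequently, with $L\triangleq2\sqrt\varepsilon\,(2\eta c\varepsilon-\eta^2G^2)^{-1}$,*

$$\Pr\{E_T\}\le\frac{\varepsilon}{(2\eta c\varepsilon-\eta^2G^2)\big(T-\eta L\sum_{t=0}^{T-1}v(t)\big)}\log\Big(\frac{e\|\boldsymbol\theta^*\|^2}{\varepsilon}\Big). \tag{12}$$

*Proof.* See Appendix B. ∎

Condition (10) and bound (12) are exactly those of [1, Theorem 1]. Individual terms of $\Lambda$ may be negative, so iterations with very low power are allowed. When $\Lambda$ grows linearly in $T$, the bound (12) is of order $1/T$, while (11) decays geometrically.

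**Remark 1.** If $\frac1M\sum_m\|\boldsymbol g_m(t)\|\le G$ holds surely, then $D_t\le\nu_t$, and (8) gives $u_{t+1}\le(1-a+\tau v(t))u_t$. In this case (11) is immediate. Under moment bounds alone, a large accumulated error may be correlated with $E_t$, so a bound on its unconditional mean cannot be used in a conditional step. The induction in Appendix B accounts for this dependence.

**Remark 2.** A first moment bound alone does not imply (12). Take $d=M=k=1$ and $\sigma=0$, so that $v(t)=0$. Let

$$F(\theta)=\tfrac12(\theta-2)^2,\quad c=\varepsilon=1,\quad G=100,\quad\eta=10^{-4},\quad T=5\cdot10^4.$$

Use exact gradients except at $\theta=0$, where the stochastic gradient equals $-10^6$ with probability $2\cdot10^{-6}$ and $0$ otherwise. The gradients are unbiased, the iterates stay in $[0,100]$, all conditional first moments are at most $G$, and (10) holds. The iterate remains at $0$ up to time $T$ with probability at least $0.9$, yet the right side of (12) is $\log(4e)/5<0.48$.

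## IV. Conclusions

We have derived the convergence theorem for A-DSGD from two linear inequalities and one induction, without rate supermartingales. Within the receiver model of [1], the same condition on the learning rate gives an exponentially small failure probability. This holds even when the gradients grow linearly with the distance to the minimizer and the Gaussian noise is not truncated.

## Appendix A: Proof of Lemma 1

Work on $E_t$, and put $Y_t\triangleq\frac\tau M\sum_m\|\boldsymbol g_m(t)+\boldsymbol\Delta_m(t)\|$. By (2), (3) and (5),

$$D_{t+1}\le\lambda Y_t,\qquad\mathbb E_tY_t\le\gamma r_t+D_t. \tag{13}$$

Sparsification does not increase the norm, and $\sqrt{x^2+1}\le x+1$ for $x\ge0$. The harmonic–arithmetic mean inequality thus gives

$$\tau\rho\,\sigma_\omega(t)\le\frac{\tau\rho\sigma}{M^2}\sum_m\frac1{\sqrt{\alpha_m(t)}}\le\beta_t(\sigma_{\max}Y_t+\tau). \tag{14}$$

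Let $R_t\triangleq\|\boldsymbol\theta_t-\eta\bar{\boldsymbol g}(t)-\boldsymbol\theta^*\|/\sqrt\varepsilon$ be the distance after an error-free SGD step. Expanding the square and using (1) and Assumption 1, we obtain

$$(\mathbb E_tR_t)^2\le\mathbb E_tR_t^2\le(1-2\eta c+\gamma^2)r_t^2=(1-h)^2r_t^2. \tag{15}$$

By (3), $\boldsymbol g_m^{sp}(t)=\boldsymbol g_m(t)+\boldsymbol\Delta_m(t)-\boldsymbol\Delta_m(t+1)$. The triangle inequality in (4) then gives

$$r_{t+1}\le R_t+D_t+D_{t+1}+\tau\sigma_\omega(t)\|\boldsymbol w(t)\|.$$

Average first over the noise, using Assumption 2, and then over the gradients. By (13)–(15) and $1<r_t$,

$$\mathbb E_tr_{t+1}\le(1-h)r_t+\Phi_t(r_t,D_t),\qquad\mathbb E_tD_{t+1}\le\lambda(\gamma r_t+D_t).$$

Multiply by $\mathbb 1_{E_t}$ and take expectations. Since $E_{t+1}\subseteq E_t$ and $\Phi_t$ is linear, (8) follows. ∎

## Appendix B: Proof of Theorem 1

Condition (10) is a rearrangement of $\Lambda>0$. Set

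$$K\triangleq1+\frac h4,\qquad z_t\triangleq K\nu_t+\frac{h^2}4,\qquad f_t\triangleq1-h+\frac{h^2}4+K\tau v(t)>0,$$

and let $U_0=r_0$ and $U_{t+1}=f_tU_t$. We show by induction that

$$u_t\le U_t,\qquad n_t\le z_tU_t. \tag{16}$$

This holds at $t=0$, where $u_0=r_0$ and $n_0=0$. Suppose it holds at $t$. Since $h\le\gamma$, we have $\gamma+z_t\le K(\gamma+\nu_t)$. Comparing term by term, $\Phi_t(1,z_t)\le h^2/4+K\Phi_t(1,\nu_t)$. Hence (8) and (9) give

$$\begin{aligned}u_{t+1}&\le\big(1-h+\Phi_t(1,z_t)\big)U_t\le f_tU_t=U_{t+1},\\ n_{t+1}&\le\lambda(\gamma+z_t)U_t\le K\nu_{t+1}U_t=(z_{t+1}-h^2/4)\,U_t.\end{aligned}$$

By (9) we also have $f_t\ge1-h+z_{t+1}$, and therefore

$$z_{t+1}f_t-(z_{t+1}-h^2/4)\ge(z_{t+1}-h/2)^2\ge0.$$

Thus $n_{t+1}\le z_{t+1}U_{t+1}$, which proves (16).

By (7), $Ka=h-h^2/4-h^3/8$, so $f_t\le1-K(a-\tau v(t))\le e^{-K(a-\tau v(t))}$. Since $r_T>1$ on $E_T$,

$$\Pr\{E_T\}\le u_T\le U_T\le r_0e^{-K\Lambda}\le r_0e^{-\Lambda},$$

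which is (11).

Finally, let $p\triangleq\Pr\{E_T\}$, which we may assume positive. By (11), $\Lambda\le\log r_0+\log(1/p)$. Using $p\le1$ and $p\log(1/p)\le1/e$, we get

$$2\Lambda p\le2\log r_0+2/e\le\log(er_0^2).$$

This is (12), because $2\varepsilon\Lambda=(2\eta c\varepsilon-\eta^2G^2)\big(T-\eta L\sum_{t=0}^{T-1}v(t)\big)$. ∎
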